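# Order Barriers of Prediction-Correction Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Liao interpreted the extragradient method as an explicit Euler prediction followed by an implicit Euler correction. We determine how far this construction can be improved by a more accurate corrector. We allow any collocation corrector with nodes in $[0,1]$ and any fixed number of sweeps, and we project every stage. We ask for convergence on all solvable monotone Lipschitz problems, with a constant stepsize depending only on the Lipschitz constant. For variational inequalities, such a method converges if and only if its corrector has a single node and this node exceeds $1/2$. Its order is then one, and all the other methods cycle on regular polygons. For unconstrained problems, the highest attainable order is three. For every stepsize and Lipschitz bound, each method of order four or more in the class has a cycle on some smooth strongly monotone equation in $R^8$. So do the fifth-order formulas of Dormand–Prince and Fehlberg.

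**Key Words.** Monotone variational inequalities, prediction-correction methods, Runge–Kutta methods, order barriers, periodic orbits.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subseteq R^n$ and a monotone mapping $F$, we consider the problem

$$(\mathrm{VI}(\Omega,F))\qquad u^*\in\Omega,\qquad \langle F(u^*),u-u^*\rangle\ge0,\quad\forall u\in\Omega. \tag{1}$$

For $\Omega=R^n$, this is the monotone equation $F(u^*)=0$.

He and Liao (Ref. 1) organized the basic projection methods for (1) by analogy with ordinary differential equations. In their account, the extragradient method of Korpelevich (Ref. 2) predicts with the explicit Euler formula and corrects with the implicit one. They improved it by lengthening the correction step. When the prediction step is small, their correction step can be almost twice as long as the prediction step.

For differential equations, the usual next improvement is to take a better implicit formula and apply it several times (Refs. 3–4). This gives explicit methods of any order. The idea looks well suited to (1), since the Gauss and Radau IIA formulas, when solved exactly, are nonexpansive on monotone equations for every stepsize (Ref. 5). Higher-order explicit formulas have also been used in computing equilibria of games (Ref. 6).

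We study this improvement for all collocation correctors with nodes in $[0,1]$. We call a method convergent if, like the extragradient method, it solves every solvable monotone $L$-Lipschitz problem with a constant stepsize depending only on $L$. There are two sharp barriers.

(i) For variational inequalities, the convergent methods are exactly those with one node and a correction stepsize less than twice the prediction stepsize. They have order one. Hence, no collocation corrector and no number of sweeps goes past the factor two of Ref. 1.

(ii) For equations, the highest order of a convergent method is three. For correctors with nonnegative weights, we give a necessary and sufficient condition. For example, a Gauss corrector gives a convergent method with two sweeps, and with no other number.

Earlier stability results for explicit formulas concern different problem classes or different properties. The order barriers for conditional contractivity (Ref. 7) assume a circle condition, which excludes rotations. For linear monotone problems, stability on an interval of the imaginary axis gives bounded iterates for small stepsizes, uniformly in the dimension (Ref. 8). Our examples show that this test does not guarantee convergence for nonlinear $F$, or for linear $F$ with constraints.

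The closest negative results that we know are those of Ranocha and Ketcheson (Refs. 9–10). They obtain growth of the norm for mappings that depend on time or satisfy only $\langle F(u),u\rangle\ge0$. Sanz-Serna and Zygalakis (Ref. 11) show that a Runge–Kutta step can fail to be nonexpansive on convex gradient systems for arbitrarily small stepsizes. In our examples, the mapping is autonomous and monotone, and convergence itself fails. Cycles on roots of unity were used for the heavy-ball method in Ref. 12.

Section 2 collects notation and three lemmas, and Section 3 defines the methods. The first barrier is proved in Section 4. Section 5 constructs cycles for equations, and Section 6 completes the proof of the second barrier. Section 7 treats some standard formulas, and Section 8 concludes.

In what follows, $F$ is monotone and $L$-Lipschitz on $R^n$, and the solution set $\Omega^*$ of (1) is nonempty.

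## 2. Preliminaries

Let $P_\Omega$ be the Euclidean projection onto $\Omega$, and let $\mathbf 1$ be the vector of ones. An explicit tableau consists of a strictly lower triangular $s\times s$ matrix $A$ and a vector $b$ with $b^T\mathbf 1=1$. With a stepsize $h>0$, it defines the iteration

$$U_i^k=P_\Omega\Big[u^k-h\sum_{j<i}a_{ij}F(U_j^k)\Big],\qquad u^{k+1}=P_\Omega\Big[u^k-h\sum_{i=1}^s b_iF(U_i^k)\Big]. \tag{2}$$

Denote

$$c=A\mathbf 1,\qquad d_i=c_i^2/2-(Ac)_i,\qquad r_j=b^TA^{j-1}\mathbf 1,\qquad R(z)=1+\sum_{j\ge1}r_jz^j .$$

The order of (2) means its classical order for the equation $u'=-F(u)$, without constraints (Ref. 3). Order $p$ implies $r_j=1/j!$ for $j\le p$. With $\mathrm i$ the imaginary unit, we have

$$|R(\mathrm iy)|^2=1+(1-2r_2)y^2+(r_2^2-2r_3+2r_4)y^4+O(y^6). \tag{3}$$

**Definition 2.1.** Method (2) is *convergent for variational inequalities* if there is an $\varepsilon_0>0$, depending only on the tableau, with the following property. Whenever $hL\le\varepsilon_0$, the sequence $\{u^k\}$ converges to a point of $\Omega^*$, for all $n$, $\Omega$, $F$, and $u^0\in\Omega$. The method is *convergent for equations* if this holds for $\Omega=R^n$.

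By a *cycle* we mean a nonconstant periodic sequence $\{u^k\}$ generated by (2). Let $e(u,\beta)=u-P_\Omega[u-\beta F(u)]$.

**Lemma 2.1.** See Ref. 1, Theorem 2.1. Suppose that, for some constants $\beta,c_0>0$,

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-c_0\|e(u^k,\beta)\|^2,\qquad\forall k,\ \forall u^*\in\Omega^*.$$

Then $\{u^k\}$ converges to a point of $\Omega^*$.

The next lemma is a standard consequence of the Kirszbraun theorem (Ref. 13), which extends a nonexpansive map from a subset of $R^n$ to all of $R^n$. That theorem is also used for counterexamples in Refs. 9–10.

**Lemma 2.2.** Let $\varepsilon>0$, and let the pairs $(U_a,G_a)\in R^n\times R^n$ satisfy

$$\varepsilon\langle G_a-G_{a'},U_a-U_{a'}\rangle\ge\|G_a-G_{a'}\|^2,\qquad\forall a,a'. \tag{4}$$

Then there is a monotone $\varepsilon$-Lipschitz mapping $G$ on $R^n$ with $G(U_a)=G_a$ for all $a$.

**Proof.** By (4), the map $U_a\mapsto U_a-2G_a/\varepsilon$ is well defined and nonexpansive. Let $T$ be a nonexpansive extension, and take $G=(\varepsilon/2)(I-T)$. □

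The last lemma says that $F$ is almost affine on a segment whose endpoints almost give equality in the monotonicity inequality. It comes from the transportation formula for enlargements of monotone operators (Ref. 14).

**Lemma 2.3.** Let $\lambda\in[0,1]$, $z=(1-\lambda)x+\lambda y$, and $\bar f=(1-\lambda)F(x)+\lambda F(y)$. Then

$$\|F(z)-\bar f\|^2\le L\langle F(x)-F(y),x-y\rangle .$$

**Proof.** Denote the inner product on the right by $S$. For any $p$, average the monotonicity inequalities for $(p,x)$ and $(p,y)$ with weights $1-\lambda$ and $\lambda$. This gives

$$\langle F(p)-\bar f,p-z\rangle+\lambda(1-\lambda)S\ge0 .$$

Take $v=F(z)-\bar f$ and $p=z-v/(2L)$. By Lipschitz continuity, the first term is at most $-\|v\|^2/(4L)$. The second is at most $S/4$. □

## 3. Prediction-Correction Methods

Choose nodes $0\le\theta_1<\dots<\theta_\nu\le1$, with Lagrange basis polynomials $\psi_1,\dots,\psi_\nu$. The corresponding collocation corrector has the coefficients

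$$\hat a_{ij}=\int_0^{\theta_i}\psi_j(t)\,dt,\qquad \hat b_j=\int_0^1\psi_j(t)\,dt .$$

This class contains the implicit Euler, midpoint, and trapezoidal rules, and the Gauss, Radau IIA, and Lobatto IIIA formulas. Fix a number of sweeps $m\ge1$.

**Prediction-Correction Method (PC Method)**

Step 0. Choose $h>0$ and $u^0\in\Omega$, and set $k=0$.

Step 1. Predict $Y_i^{(1)}=P_\Omega[u^k-h\theta_iF(u^k)]$, for $i=1,\dots,\nu$.

Step 2. For $l=2,\dots,m$, correct by $Y_i^{(l)}=P_\Omega[u^k-h\sum_j\hat a_{ij}F(Y_j^{(l-1)})]$.

Step 3. Set $u^{k+1}=P_\Omega[u^k-h\sum_j\hat b_jF(Y_j^{(m)})]$, increase $k$, and return to Step 1.

For $\nu=m=1$, this is the scheme of Ref. 1 with constant prediction stepsize $\beta=\theta_1h$ and correction stepsize $\alpha=h$. The choice $\theta_1=1$ gives the extragradient method.

The PC method has the form (2), with stages $u^k$ and $Y_i^{(l)}$. We always have $\hat A\mathbf 1=\theta$. For $\nu\ge2$, we also have $(\hat A\theta)_i=\theta_i^2/2$ and $\hat b^T\theta=1/2$. This gives Table 1.

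Table 1. Stage coefficients of the PC method.

| Stage | $c$ | $Ac$ | $d$ |
|---|---|---|---|
| $u^k$ | $0$ | $0$ | $0$ |
| $Y_i^{(1)}$ | $\theta_i$ | $0$ | $\theta_i^2/2$ |
| $Y_i^{(l)}$, $l\ge2$, $\nu\ge2$ | $\theta_i$ | $\theta_i^2/2$ | $0$ |
| $Y_1^{(l)}$, $l\ge2$, $\nu=1$ | $\theta_1$ | $\theta_1^2$ | $-\theta_1^2/2$ |

Moreover,

$$r_j=\hat b^T\hat A^{j-1}\mathbf 1\quad(j\le m+1),\qquad r_j=0\quad(j>m+1). \tag{5}$$

In particular, $r_2=\theta_1$ if $\nu=1$, and $r_2=1/2$ otherwise.

**Example 3.1.** Identify $\Omega=R^2$ with $\mathbb C$, and let $hF(u)=-\mathrm iyu$. This is the rotation used in Ref. 1 against the explicit method. Here $u^{k+1}=R(\mathrm iy)u^k$. Thus, if $|R(\mathrm iy)|>1$ for all small $y>0$, the method is not convergent for equations.

## 4. Order Barrier for Variational Inequalities

Many methods of higher order pass the test of Example 3.1. We now restrict the same mapping to a polygon.

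**Theorem 4.1.** Suppose that an explicit tableau satisfies

$$r_2\le1/2,\qquad 0\le c_i\le1,\qquad (Ac)_i\le c_i/2,\qquad i=1,\dots,s. \tag{6}$$

Then, for all $h,L>0$, there are a regular polygon $\Omega\subset R^2$ and a skew-symmetric linear $L$-Lipschitz mapping $F$ for which (2) cycles through the vertices of $\Omega$.

**Proof.** Choose $N\ge3$ such that $\omega:=2\tan(\pi/N)\le hL$. Let $\Omega$ be the regular $N$-gon centered at the origin which has the edge $\{(1,t):|t|\le\omega/2\}$. Let

$$hF(x,t)=\omega(t,-x),\qquad u^0=(1,-\omega/2).$$

We claim that $U_i^0=(1,\omega(c_i-1/2))$. If this holds for all $j<i$, then

$$u^0-h\sum_{j<i}a_{ij}F(U_j^0)=\Big(1+\omega^2[c_i/2-(Ac)_i],\ \omega(c_i-1/2)\Big).$$

By (6), the first coordinate is at least one. So the projection of this point onto the half-plane $\{x\le1\}$ is $(1,\omega(c_i-1/2))$. This point lies in $\Omega$, and the half-plane contains $\Omega$. Hence it is also the projection onto $\Omega$, and the claim follows by induction.

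In the same way,

$$u^1=P_\Omega\big[(1+\omega^2(1/2-r_2),\ \omega/2)\big]=(1,\omega/2),$$

which is the next vertex. Both $F$ and $P_\Omega$ commute with the rotation by $2\pi/N$. Therefore every step moves to the next vertex. □

**Theorem 4.2.** The PC method is convergent for variational inequalities if and only if $\nu=1$ and $\theta_1>1/2$. Such a method has order exactly one. Every other PC method has the cycles of Theorem 4.1.

**Proof.** If $\nu\ge2$, or if $\nu=1$ and $\theta_1\le1/2$, then (6) holds by Table 1 and (5).

Let $\nu=1$ and $\theta_1>1/2$. The order is one because $r_2\ne1/2$. For convergence, we follow the computation in Section 6 of Ref. 1. Denote

$$\beta=\theta_1h,\qquad\gamma=1/\theta_1<2,\qquad u=Y^{(0)}=u^k,\qquad u^+=u^{k+1},\qquad Y=Y^{(m)},$$

$$\bar e=u-Y,\qquad \bar d=\bar e-\beta[F(Y^{(m-1)})-F(Y)].$$

The projection inequality for $Y$ gives $\beta\langle F(Y),u^+-Y\rangle\ge\langle\bar d,u^+-Y\rangle$. Monotonicity and (1) give $\langle F(Y),Y-u^*\rangle\ge0$ for $u^*\in\Omega^*$. Starting from the projection inequality for $u^+$, we obtain

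$$\begin{aligned}\|u-u^*\|^2-\|u^+-u^*\|^2&\ge\|u-u^+\|^2+2h\langle F(Y),u^+-u^*\rangle\\&\ge\|u-u^+\|^2+2\gamma\langle\bar d,\bar e-(u-u^+)\rangle\\&\ge2\gamma\langle\bar d,\bar e\rangle-\gamma^2\|\bar d\|^2 .\end{aligned}$$

Since $P_\Omega$ is nonexpansive,

$$\|Y^{(l)}-Y^{(l-1)}\|\le(\beta L)^{l-1}\|e(u,\beta)\|.$$

For $\beta L\le1/2$, both $\bar e$ and $\bar d$ are therefore within $3\beta L\|e(u,\beta)\|$ of $e(u,\beta)$. So the last lower bound equals $[\gamma(2-\gamma)+O(\beta L)]\|e(u,\beta)\|^2$. Lemma 2.1 applies when $hL$ is small. □

## 5. Cycles for Monotone Equations

From now on $\Omega=R^n$. We consider tableaux for which the terms in $y^2$ and $y^4$ of (3) vanish, that is,

$$r_2=1/2,\qquad r_3-r_4=1/8. \tag{7}$$

This includes every tableau of order at least four.

The idea is as follows. On a rotation by a small angle $\omega$, such a method changes the radius by only $O(\omega^6)$ per step. Its $j$th stage, however, lies at distance about $d_j\omega^2$ outside the circle. We add a monotone force that is felt only by the outermost stages. This force moves some auxiliary coordinates by an amount of order $\omega^2$. A weak nonlinear coupling from these coordinates then restores the lost radius.

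**Theorem 5.1.** Let an explicit tableau satisfy (7). Suppose that there is a vector $q\ge0$ in $R^s$ such that:

(a) $(q_j-q_l)(d_j-d_l)>0$ whenever $j\ne l$ and $q_j+q_l>0$;

(b) $b_j=(b^TA)_j=0$ whenever $q_j>0$;

(c) $b^TA^2q\ge0$, and $b^TA^lq\ne0$ for some $l$.

Then, for all $h,L>0$, there is a $C^\infty$, strongly monotone, $L$-Lipschitz mapping $F$ on $R^8$ for which (2) has a cycle.

**Proof.** Only the product $hF$ enters (2), so we may take $h=1$. We use one elementary computation. Suppose that, in one real or complex coordinate, the value of $F$ at stage $j$ is $\zeta U_j+f_j$. Then, in that coordinate, a step from $u$ to $u^+$ is described by

$$U=(I+\zeta A)^{-1}(u\mathbf 1-Af),\qquad u^+=R(-\zeta)u-b^T(I+\zeta A)^{-1}f. \tag{8}$$

Fix $\varepsilon\in(0,L/4]$ such that $0<R(-\varepsilon)<1$, the vector $(I+\varepsilon A)^{-1}\mathbf 1$ is positive, and

$$W:=b^T(I+\varepsilon A)^{-1}q\ne0 .$$

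All small $\varepsilon>0$ qualify, because $W$ is a nonzero polynomial in $\varepsilon$ by (c).

We shall next fix a small $\mu>0$, and finally set $\omega=2\pi/N$ with $N$ even and large. The positive constants $K_0,K_1,\dots$ do not depend on $\mu$ or $\omega$. The constants in $O(\cdot)$ do not depend on $\omega$. We write points of $R^8$ as $(p,x)$, with $p\in\mathbb C$ and $x\in R\times\mathbb C\times R\times\mathbb C$.

*Step 1. Auxiliary coordinates.* For $|\chi|=1$, let

$$\xi(\chi)=\frac{W}{R(-\varepsilon)-\chi},\qquad v(\chi)=(I+\varepsilon A)^{-1}[\xi(\chi)\mathbf 1-Aq].$$

Consider (8) with $\zeta=\varepsilon$ and $f=\chi^kq$. The step from $\chi^k\xi(\chi)$ has stage vector $\chi^kv(\chi)$ and ends at $\chi^{k+1}\xi(\chi)$. Put

$$(\chi_1,\chi_2,\chi_3,\chi_4)=(1,\ e^{\mathrm i\omega},\ -1,\ -e^{\mathrm i\omega}),\qquad x_j^k=\mu\omega^2\big(\chi_a^k\,v_j(\chi_a)\big)_{a=1}^4 .$$

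The numbers $v_j(1)$ and $v_j(-1)$ are real. They are distinct, because $\xi(1)\ne\xi(-1)$ and $(I+\varepsilon A)^{-1}\mathbf 1$ is positive. Hence

$$\rho:=\min_j\,[v_j(1)^2+v_j(-1)^2]^{1/2}>0 .$$

Define

$$Q(z)=(z_1z_2+z_3z_4)/\max\{1,\|z\|^2\}.$$

This is the projection onto the unit ball, followed by a quadratic map whose derivative has norm at most one on that ball. So $Q$ is 1-Lipschitz. Since $v_j(\pm e^{\mathrm i\omega})=v_j(\pm1)+O(\omega)$, the point $x_j^k/(\mu\rho\omega^2)$ lies outside the unit ball for small $\omega$, and

$$Q\big(x_j^k/(\mu\rho\omega^2)\big)=e^{\mathrm i\omega k}Q_j,\qquad Q_j=1/2+O(\omega), \tag{9}$$

with $Q_j$ independent of $k$.

*Step 2. Rotating coordinate.* The function $\arg R(\mathrm iy)$ is smooth and odd near zero, with derivative one at zero. So there is $y=\omega+O(\omega^3)$ with $\arg R(\mathrm iy)=\omega$. By (3) and (7), $R(\mathrm iy)=e^{\mathrm i\omega}+O(\omega^6)$. Set

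$$w=b^TA^2q\ge0,\qquad\sigma=\mu w\omega^4+\omega^5,\qquad\zeta=\sigma-\mathrm iy .$$

Then

$$R(-\zeta)=e^{\mathrm i\omega}-\mu w\omega^4+O(\omega^5).$$

We apply (8) with $u=1$ and

$$f_j=\mu\omega^2q_je^{\mathrm i\omega c_j}+\eta Q_j,$$

where $\eta\in\mathbb C$ is to be chosen. If $q_j>0$, condition (b) shows that the $j$th entry of $b^T(I+\zeta A)^{-1}$ is $-\omega^2(b^TA^2)_j+O(\omega^3)$. Thus

$$b^T(I+\zeta A)^{-1}f=-\mu w\omega^4+O(\omega^5)+\eta[1/2+O(\omega)],$$

where the remainders do not involve $\eta$. The terms in $\omega^4$ cancel in $u^+$. We can therefore choose $\eta=O(\omega^5)$ such that $u^+=e^{\mathrm i\omega}$ exactly.

Let $p_j$ be the resulting stage values, and put $U_j^k=(e^{\mathrm i\omega k}p_j,\ x_j^k)$. The $j$th entry of $(I+\zeta A)^{-1}\mathbf 1$ is

$$1+\mathrm i\omega c_j-\omega^2(Ac)_j+O(\omega^3)=(1+d_j\omega^2)e^{\mathrm i\omega c_j}+O(\omega^3).$$

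Consequently, when $\omega$ is small enough in terms of $\mu$,

$$\|U_j^k-V_j^k\|\le K_1\mu\omega^2,\qquad V_j^k:=\big((1+d_j\omega^2)e^{\mathrm i\omega(k+c_j)},\ 0\big). \tag{10}$$

*Step 3. Force on the outer stages.* Let

$$n_j^k=\big(e^{\mathrm i\omega(k+c_j)},\chi_1^k,\chi_2^k,\chi_3^k,\chi_4^k\big),\qquad G_j^k=\mu\omega^2q_jn_j^k .$$

All these data have period $N$ in $k$. We verify (4) for distinct index pairs $(j,k)$ and $(l,k')$, with $0\le k,k'<N$. If $q_j=q_l=0$, both sides of (4) vanish. Otherwise, let $\vartheta=\omega(k+c_j-k'-c_l)$. A direct calculation gives

$$\begin{aligned}\langle q_jn_j^k-q_ln_l^{k'},V_j^k-V_l^{k'}\rangle={}&(q_j-q_l)(d_j-d_l)\omega^2\\&+(1-\cos\vartheta)[q_j(1+d_l\omega^2)+q_l(1+d_j\omega^2)].\end{aligned}$$

For small $\omega$, both terms are nonnegative. If $j\ne l$, the first is at least $K_0\omega^2$ by (a). If $j=l$, then $1-\cos\vartheta\ge1-\cos\omega$, and the second is at least $K_0\omega^2$. Using (10), we get

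$$\langle G_j^k-G_l^{k'},U_j^k-U_l^{k'}\rangle\ge\mu\omega^4(K_0-K_2\mu),\qquad\|G_j^k-G_l^{k'}\|^2\le K_3\mu^2\omega^4 .$$

Fix $\mu>0$ such that $\varepsilon(K_0-K_2\mu)\ge K_3\mu$. Lemma 2.2 now provides a monotone $\varepsilon$-Lipschitz mapping $G$ on $R^8$ with $G(U_j^k)=G_j^k$.

*Step 4. The mapping.* Let $F=G+H$, where

$$H(p,x)=\big(\zeta p+\eta\,Q(x/(\mu\rho\omega^2)),\ \varepsilon x\big).$$

The coupling term has Lipschitz constant at most $\Lambda=|\eta|/(\mu\rho\omega^2)=O(\omega^3)$. For two points with difference $(\Delta p,\Delta x)$, we have

$$\langle\Delta H,(\Delta p,\Delta x)\rangle\ge\sigma|\Delta p|^2-\Lambda|\Delta p|\,\|\Delta x\|+\varepsilon\|\Delta x\|^2 .$$

Since $\Lambda^2=O(\omega^6)$ and $\sigma\ge\omega^5$, the right side is positive definite for small $\omega$. Also, $H$ is $2\varepsilon$-Lipschitz for small $\omega$. Thus $F$ is strongly monotone and $3\varepsilon$-Lipschitz.

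By (9), the values $F(U_j^k)$ are exactly those used in Steps 1 and 2, multiplied by $\mu\omega^2$ and $e^{\mathrm i\omega k}$, respectively. Hence the $U_j^k$ are the stages of (2) along the cycle

$$u^k=\big(e^{\mathrm i\omega k},\ \mu\omega^2(\chi_a^k\,\xi(\chi_a))_{a=1}^4\big).$$

It remains to make $F$ smooth. Convolve it with a nonnegative mollifier of radius $\delta$. This preserves the Lipschitz bound and the modulus of strong monotonicity, and it changes each value by at most $3\varepsilon\delta$. Restore the values at the finitely many distinct stage points by adding multiples of fixed smooth bump functions. The Lipschitz constant of the added term tends to zero with $\delta$. For small $\delta$, the new mapping is strongly monotone and $4\varepsilon$-Lipschitz, and it has the same cycle. □

## 6. Order Barrier for Monotone Equations

We now show that convergence holds for nonnegative weights when (3) shows damping in the term $y^2$ or $y^4$, that is, when

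$$r_2>1/2,\qquad\text{or}\qquad r_2=1/2\ \text{ and }\ r_3-r_4>1/8. \tag{11}$$

Zero weights must be allowed, because the PC method gives weight only to its last sweep. Besides the energy identity of Ref. 5, the proof uses monotonicity between stages of different steps, an idea that goes back to Zames and Falb (Ref. 15).

**Theorem 6.1.** An explicit tableau with $b\ge0$ that satisfies (11) is convergent for equations.

**Proof.** Take $h=1$ and $L=\varepsilon\le1$, and place a zero of $F$ at the origin. In this proof, $C$ and the constants in $O(\cdot)$ depend only on the tableau.

For arbitrary vectors $u,f_1,\dots,f_s$, let $U_i=u-\sum_ja_{ij}f_j$ and $u^+=u-\sum_ib_if_i$. Expanding the square gives

$$\|u\|^2-\|u^+\|^2=2\sum_ib_i\langle f_i,U_i\rangle+M(f), \tag{12}$$

where

$$M(f)=2\sum_{i,j}b_ia_{ij}\langle f_i,f_j\rangle-\Big\|\sum_ib_if_i\Big\|^2 .$$

If $f_i=g+z_i$, then

$$M(f)=(2r_2-1)\|g\|^2+2\sum_i[b_ic_i+(b^TA)_i-b_i]\langle g,z_i\rangle+M(z). \tag{13}$$

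Write $f_i^k=F(U_i^k)$ and $g^k=F(u^k)=f_1^k$. Since $b\ge0$, identity (12), applied to $u^k-u^*$, gives

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-M(f^k),\qquad\forall u^*\in\Omega^*. \tag{14}$$

By induction over the stages, $\|f_i^k-g^k\|\le C\varepsilon\|g^k\|$. If $r_2>1/2$, then (13) gives $M(f^k)\ge(2r_2-1-C\varepsilon)\|g^k\|^2$, and Lemma 2.1 finishes the proof. So assume that

$$r_2=1/2,\qquad\kappa:=2(r_3-r_4)-1/4>0 .$$

*Step 1. Notation.* Fix $j$ with $b_j>0$. Fix an integer $\ell\ge3$ such that $|t-c_j|\le\ell-1$ for all $t\in\{c_1,\dots,c_s,1,2\}$.

For $k\ge\ell$, the *window* of $k$ is the indexed family of stages $Z=U_i^{k+l}$ with $|l|\le\ell$. We give such a stage the time $t(Z)=l+c_i$. By (2),

$$Z=u^k-\sum_{Z'}\lambda_{ZZ'}F(Z'),\qquad\sum_{Z'}\lambda_{ZZ'}=t(Z), \tag{15}$$

where $Z'$ runs through the window and the coefficients depend only on the tableau. With $Y_\pm=U_j^{k\pm\ell}$, define

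$$\delta^k=\frac{F(Y_+)-F(Y_-)}{2\ell},\qquad S_k=\langle F(Y_+)-F(Y_-),Y_+-Y_-\rangle\ge0,$$

$$X_k=\max\Big\{\max_i\|f_i^k-g^k\|,\ \|g^{k+1}-g^k\|\Big\},$$

$$E_k=\max\Big\{\max_i\|f_i^k-g^k-c_i\delta^k\|,\ \|g^{k+1}-g^k-\delta^k\|,\ \|g^{k+2}-g^{k+1}-\delta^k\|\Big\}.$$

Let $\bar X_k$ and $\bar E_k$ be the maxima of $X_{k'}$ and $E_{k'}$ over $|k'-k|\le\ell$. The latter is defined for $k\ge2\ell$. Throughout the window,

$$F(Z)=g^k+O(\bar X_k),\qquad Z=u^k-t(Z)g^k+O(\bar X_k). \tag{16}$$

In particular, $\|\delta^k\|\le C\bar X_k$.

*Step 2. The values of $F$ are almost affine in time.* Let $Z$ be one of $U_i^k$, $u^{k+1}$, $u^{k+2}$. Its time lies between those of $Y_-$ and $Y_+$. By (16), $Z$ is within $C\bar X_k$ of the convex combination of $Y_-$ and $Y_+$ that has the same time. Lemma 2.3 and Lipschitz continuity give

$$F(Z)=F(Y_-)+[t(Z)-t(Y_-)]\delta^k+O\big(\varepsilon\bar X_k+\sqrt{\varepsilon S_k}\big).$$

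Taking differences, we obtain

$$E_k^2\le C(\varepsilon^2\bar X_k^2+\varepsilon S_k). \tag{17}$$

The definition of $E_k$ implies $\|\delta^{k+1}-\delta^k\|\le E_k+E_{k+1}$. Hence, for $k\ge2\ell$ and every $Z$ in the window,

$$F(Z)=g^k+t(Z)\delta^k+O(\bar E_k). \tag{18}$$

Substituting this into (15) gives

$$Z=u^k-t(Z)g^k-a(Z)\delta^k+O(\bar E_k), \tag{19}$$

where $a(Z)=\sum_{Z'}\lambda_{ZZ'}t(Z')$. Note that $a(U_i^k)=(Ac)_i$.

*Step 3. Expansion of $M(f^k)$.* Let

$$\varphi(Z)=\langle F(Z)-g^k,g^k\rangle+a(Z)\|\delta^k\|^2 .$$

By (16), (18), and (19), any two points of the window satisfy

$$\langle F(Z)-F(Z'),Z-Z'\rangle=[t(Z')-t(Z)]\,[\varphi(Z)-\varphi(Z')]+O(\bar X_k\bar E_k).$$

The left side is nonnegative. Applying this to the pairs $(U_i^k,Y_\pm)$, whose times differ by at least one, we get

$$\varphi(Y_+)-C\bar X_k\bar E_k\le\varphi(U_i^k)\le\varphi(Y_-)+C\bar X_k\bar E_k .$$

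Applying it to $(Y_-,Y_+)$, we get

$$2\ell[\varphi(Y_-)-\varphi(Y_+)]=S_k+O(\bar X_k\bar E_k).$$

So all the numbers $\varphi(U_i^k)$ lie in an interval of length $O(S_k+\bar X_k\bar E_k)$. Since $\varphi(U_1^k)=0$, it follows that

$$\langle f_i^k-g^k,g^k\rangle=-(Ac)_i\|\delta^k\|^2+O(S_k+\bar X_k\bar E_k).$$

Insert this into (13), with $z_i=f_i^k-g^k=c_i\delta^k+O(\bar E_k)$. The coefficient of $\|\delta^k\|^2$ is

$$-2\Big[\sum_ib_ic_i(Ac)_i+r_4-r_3\Big]+\Big[2\sum_ib_ic_i(Ac)_i-\frac14\Big]=\kappa .$$

Thus

$$M(f^k)=\kappa\|\delta^k\|^2+O(S_k+\bar X_k\bar E_k). \tag{20}$$

*Step 4. A bound for $S_k$.* Apply (12) to the difference of the steps $k+\ell$ and $k-\ell$. By monotonicity and $b\ge0$, the first term on the right is at least $2b_jS_k$.

The vectors $f_i^{k+\ell}-f_i^{k-\ell}$ are $O(\bar X_k)$. By (18), they equal $2\ell\delta^k+O(\bar E_k)$. Since $r_2=1/2$, the quadratic form $M$ vanishes when all its arguments are equal. So the second term in (12) is $O(\bar X_k\bar E_k)$. With $D_k=\|u^{k+\ell}-u^{k-\ell}\|^2$, we obtain

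$$2b_jS_k\le D_k-D_{k+1}+C\bar X_k\bar E_k. \tag{21}$$

*Step 5. Summation.* Fix $N\ge2\ell$, and let all sums run over $2\ell\le k\le N$. Define $B,x,y\ge0$ by

$$B=\varepsilon^2\max_{k\le N}\|u^k\|^2,\qquad x^2=B+\sum X_k^2,\qquad y^2=B+\sum E_k^2 .$$

We have $\|u^{k+1}\|\le C\|u^k\|$ and $\|f_i^k\|\le C\varepsilon\|u^k\|$. So each of $X_k^2$, $E_k^2$, $D_k$ with $k\le N+\ell$ is at most $CB$. Consequently,

$$\sum\bar X_k^2\le Cx^2,\qquad\sum\bar E_k^2\le Cy^2 .$$

Summing (21) and then (17) gives

$$\sum S_k\le C(xy+B),\qquad y^2\le C(\varepsilon^2x^2+\varepsilon xy+B).$$

By the Young inequality,

$$y^2\le C(\varepsilon^2x^2+B). \tag{22}$$

Also, $X_k\le C\|\delta^k\|+E_k$, so that $x^2\le C(\sum\|\delta^k\|^2+y^2)$. We now sum (14) with $u^*=0$ and use (20). For some $c_0>0$ depending only on the tableau,

$$\|u^{N+1}\|^2+c_0x^2\le\|u^{2\ell}\|^2+C(xy+y^2+B).$$

By the Young inequality and (22), if $\varepsilon$ is below a threshold depending only on the tableau, then

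$$\|u^{N+1}\|^2+\frac{c_0}{2}x^2\le\|u^{2\ell}\|^2+\frac12\max_{k\le N}\|u^k\|^2 .$$

It follows by induction on $N$ that $\{u^k\}$ is bounded. Hence $x$, $y$, and $\sum S_k$ remain bounded as $N\to\infty$. By (20), the sequence $M(f^k)$ is absolutely summable. By (14), $\|u^k-u^*\|$ converges for each $u^*\in\Omega^*$.

Finally, $X_k\to0$. For each fixed $J$, this gives $u^{k+J}-u^k=-Jg^k+o(1)$ as $k\to\infty$. Therefore

$$\limsup_{k\to\infty}\|g^k\|\le(2/J)\sup_k\|u^k\|.$$

Since $J$ is arbitrary, $g^k\to0$. Thus any cluster point $\tilde u$ of $\{u^k\}$ belongs to $\Omega^*$, and the convergent sequence $\|u^k-\tilde u\|$ has limit zero. □

We can now state the second barrier.

**Theorem 6.2.** Consider the PC method with any nodes in $[0,1]$ and any $m\ge1$.

(i) If the method is convergent for equations, then (11) holds. The converse is true when $\hat b\ge0$.

(ii) If its order is at least four, then for all $h,L>0$ it has a cycle for some $C^\infty$, strongly monotone, $L$-Lipschitz mapping on $R^8$.

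(iii) The highest order of a PC method that is convergent for equations is three.

**Proof.** The converse in (i) is Theorem 6.1. Suppose that (11) fails. If (7) also fails, then (3) and Example 3.1 show that the method is not convergent. So assume (7).

If $m\le3$, then (5) gives

$$|R(\mathrm iy)|^2=1+(r_3^2-r_4)y^6+r_4^2y^8 .$$

If in addition $r_4\le0$, then $r_3^2-r_4>0$ by (7), and Example 3.1 applies again. Since $r_4=0$ for $m\le2$, two cases remain:

$$m=3\ \text{ and }\ r_4>0,\qquad\text{or}\qquad m\ge4. \tag{23}$$

Every method of order at least four satisfies (7) and (23). To prove (i) and (ii), it is therefore enough to verify the hypotheses of Theorem 5.1 under (23).

Let $V=\{v\in R^\nu: v_i=0\text{ if }\theta_i=0\}$. Take $\hat q\in V$ close to $\theta$. Let $q$ equal $\hat q$ on the first sweep and zero on all other stages. Then $q\ge0$, and condition (a) follows from Table 1. Condition (b) holds because $m\ge3$. Moreover,

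$$b^TA^lq=0\quad(l\ne m-1),\qquad b^TA^{m-1}q=\hat b^T\hat A^{m-1}\hat q .$$

For $m=3$, the choice $\hat q=\theta$ gives $b^TA^2q=r_4>0$, and (c) holds.

For $m\ge4$, we have $b^TA^2q=0$. It suffices to show that the linear form $v\mapsto\hat b^T\hat A^{m-1}v$ is nonzero on $V$, since it is then nonzero at points of $V$ arbitrarily close to $\theta$.

Clearly $\hat AV\subseteq V$. Suppose that $v\in V$ and $\hat Av=0$. The polynomial

$$\Pi(t)=\int_0^t\sum_jv_j\psi_j(\tau)\,d\tau$$

has degree at most $\nu$, and it vanishes at zero and at all nodes. If $\theta_1=0$, then $\Pi'(0)=v_1=0$ as well. In either case, $\Pi$ has $\nu+1$ zeros counted with multiplicity, so $v=0$. Thus $\hat A$ is invertible on $V$. Since $\theta\in V$ and $\hat b^T\theta=1/2$, the linear form is nonzero on $V$.

For (iii), take the Radau IIA nodes $(1/3,1)$, for which

$$\hat A=\begin{bmatrix}5/12&-1/12\\3/4&1/4\end{bmatrix},\qquad\hat b=\begin{bmatrix}3/4\\1/4\end{bmatrix}.$$

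For $m\ge2$, we have $r_2=1/2$, $r_3=1/6$, and $\sum_i b_ic_i^2=1/3$. These are the conditions for order three. Also, $r_4=0$ for $m=2$, and $r_4=1/36$ for $m\ge3$. Hence (11) holds, and the method is convergent for equations. By (ii), no higher order is possible. □

## 7. Applications to Standard Formulas

For the midpoint and trapezoidal rules, $\hat b^T\hat A^{j-1}\mathbf 1=2^{1-j}$. For a corrector of order at least four, this number is $1/j!$ when $j\le4$. Together with (5), Theorems 4.2 and 6.2 give Table 2.

Table 2. Numbers of sweeps $m$ for which the PC method is convergent.

| Corrector | Variational inequalities | Equations |
|---|---|---|
| One node $\theta_1>1/2$, including implicit Euler | all $m$ | all $m$ |
| Midpoint or trapezoidal rule | none | only $m=2$ |
| Radau IIA with two nodes | none | all $m\ge2$ |
| Gauss with at least two nodes | none | only $m=2$ |
| Radau IIA or Lobatto IIIA with at least three nodes | none | only $m=2$ |

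The second row is the iterated Crank–Nicolson method. Teukolsky (Ref. 16) recommended exactly two iterations on the basis of a linear analysis, in which some larger numbers are also stable. For nonlinear monotone equations, two is the only number that gives a convergent method.

The constructions also apply outside the PC class.

**Corollary 7.1.** Let $h,L>0$.

(i) The classical fourth-order Runge–Kutta formula, projected as in (2), has a cycle for a linear monotone $L$-Lipschitz problem on a regular polygon.

(ii) The same holds for the fifth-order formulas of Dormand–Prince (Ref. 17) and Fehlberg. Each of these two formulas also has a cycle for a $C^\infty$, strongly monotone, $L$-Lipschitz equation in $R^8$.

**Proof.** The classical formula has $c=(0,\frac12,\frac12,1)^T$ and $Ac=(0,0,\frac14,\frac12)^T$, so (6) holds.

The two fifth-order formulas use six stages; see Ref. 3, Section II.5. In both, $c_i\in[0,1]$, $d_2>0$, and $d_i=0$ for $i\ne2$. This gives (6). The conditions for order five include (7) and $b^TA^ld=0$ for $l=0,1,2$. Take $q=d$ in Theorem 5.1. Then (a) and (b) hold, and $b^TA^2q=0$. Finally,

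$$b^TA^4q=b_6a_{65}a_{54}a_{43}a_{32}d_2,$$

and every factor is nonzero in both tableaux. □

**Remark 7.1.** The counterexamples depend on $h$ and $L$. They do not exclude convergence on a fixed problem when the stepsize is chosen from more information, such as a modulus of strong monotonicity. However, they exist for arbitrarily small $hL$. A line search that only reduces $h$ when a local Lipschitz test fails can therefore be made to accept every step of the cycle.

## 8. Conclusions

We have determined the highest order of a convergent prediction-correction method with an Euler predictor, a collocation corrector with nodes in $[0,1]$, and a constant stepsize. It is one for monotone variational inequalities and three for monotone equations. With constraints, the ratio two between the correction and prediction stepsizes is the exact limit of the whole class.

Two questions are not settled here. One is whether (11) remains sufficient for equations when the corrector has negative weights. The other is whether a method (2) of order two or more that violates (6), such as Kutta's third-order formula, can be convergent for variational inequalities.
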